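\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\title[On freezing the ordinary control]{On freezing the ordinary control in extended limit solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study impulsive systems in which an ordinary control $v_2$ enters the vector fields multiplying the derivative of the input $u$. Extended limit solutions are obtained by approximating both $u$ and the ordinary controls. We ask when $v_2$ can be kept fixed, as in the original notion of limit solution, if the approximating inputs need not have equibounded variation. Assuming that the set of control values lies in no affine hyperplane, we prove that this is possible for all systems affine in $v_2$ if and only if the constant $1$ and the components of $v_2$ are linearly independent over the ring of BV functions. The same condition is necessary and sufficient for every graph completion solution of every such system to be a limit solution. For a scalar control ranging in an interval and for systems analytic in it, the exact condition is that $v_2$ be transcendental over BV. If $v_2$ is also continuous, this means that it has infinite variation on every interval.
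\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the impulsive Cauchy problem
\begin{equation}\label{E}
\dot x(t)=g_0(x(t),u(t),v_1(t))+\sum_{i=1}^m g_i(x(t),u(t),v_2(t))\,\dot u_i(t)\quad\text{a.e. }t\in[0,T],
\end{equation}
\begin{equation}\label{EO}
x(0)=\bar x_0,\qquad u(0)=\bar u_0,
\end{equation}
with state $x\in\R^n$, input $u\in U\subset\R^m$ and ordinary controls $v_1,v_2\in V\subset\R^l$. For inputs of bounded variation, the standard generalized solutions are the graph completion solutions of \cite{BR}, \cite{MR}. When $g_1,\dots,g_m$ do not depend on the ordinary control, Aronna and Rampazzo \cite{AR} defined \emph{limit solutions} for measurable $u$ (see also \cite{AMR}). They approximate $u$ by absolutely continuous inputs, with no bound on the variation, and keep the ordinary control fixed. They left open the case in which that control enters $g_1,\dots,g_m$.

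Motta and Sartori \cite{MS} introduced \emph{extended limit solutions}, for which the ordinary controls are approximated too, in $L^1$. They showed that varying the drift control enlarges the class of solutions in general, but not in the BV case nor in the BV$_{loc}$ case of \cite{MSuv}. They also proved that the graph completion solutions of \eqref{E} are the extended limit solutions generated by inputs of equibounded variation, under a compatibility condition on the approximations of $v_2$.

In this last result $v_1$ may be kept fixed, whereas $v_2$ varies. We ask whether $v_2$ really has to vary once the bound on the variation is dropped. The answer depends on an algebraic property of the function $v_2$.

\begin{definition}[Free controls]\label{free}
A \emph{relation} of a bounded measurable map $v:[0,T]\to\R^l$ is a map $\Lambda=(\lambda_0,\lambda):[0,T]\to\R\times\R^l$ of bounded variation such that
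$$
\lambda_0(t)+\lambda(t)\cdot v(t)=0\quad\text{for a.e. }t\in[0,T].
$$
We call $v$ \emph{free} if each of its relations vanishes a.e. A scalar $v$ is \emph{transcendental over} BV if $(v,v^2,\dots,v^d)$ is free for every $d\ge1$.
\end{definition}

Suppose that $V$ lies in no affine hyperplane. In Theorem \ref{Taff} we prove that $v_2$ can be frozen in all extended limit solutions of all systems affine in $v_2$ if and only if it is free. Freeness is also the exact condition under which the definition of \cite{AR}, applied without change to these systems, includes all graph completion solutions. Both facts come from a density property: if $v_2$ is free, any classical trajectory with another control in place of $v_2$ is a uniform limit of classical trajectories with $v_2$. The approximating inputs converge uniformly and do not depend on the system. The vector fields need only be locally Lipschitz continuous, and no commutativity or rank condition is used.

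Theorem \ref{Tcomp} treats controls that are not free, completely for $l=1$ and on a dense open set of times for $l\ge2$. In Theorem \ref{Tan} we take $V$ to be an interval and the systems to be analytic in $v_2$. The exact condition then becomes transcendence over BV.

The closest earlier observation belongs to pathwise stochastic control. Diehl, Friz and Gassiat \cite[Remark 11]{DFG} noted that a control multiplying a known signal of infinite variation can move the state arbitrarily fast; see also \cite[Example 1.1]{AC}. After an integration by parts, this is the mechanism at work in the scalar equation $\dot x=v_2\dot u$. What we add is the exact condition on the signal and the uniform tracking of trajectories of nonlinear systems. For vector signals, infinite variation in every direction turns out not to be enough. Approximation by oscillating inputs is classical when the oscillations generate Lie brackets (see \cite{KJ}, \cite{L}). Here they generate differences of the vector fields available at distinct times. Enlarging the set of available fields step by step follows the saturation technique of Jurdjevic and Kupka (see \cite[Ch. 3]{J}).

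After fixing notation and hypotheses, we give three examples in Section \ref{Sex}. Section \ref{Prel} contains the definitions and the approximation lemmas. Affine systems are treated in Section \ref{Saff} and analytic ones in Section \ref{San}.

\subsection{Notation}
We write $AC(T)$ for the absolutely continuous maps $[0,T]\to U$ and ${\mathcal L}^1(T)$ for the everywhere defined measurable ones, and we set $L^1(T):=L^1([0,T],V)$. Elements of $L^1(T)$ are identified with Borel representatives. A function is \emph{nowhere BV} if on no interval it agrees a.e. with a function of bounded variation. The matrix with columns $g_1,\dots,g_m$ is denoted by $G$, and matrices carry the operator norm. For $u\in AC(T)$, $x[u,v_1,v_2]$ is the Carath\'eodory solution of \eqref{E} starting from $\bar x_0$.

\subsection{Assumptions}
The time $T$ and the sets $U,V$ are fixed, while $n$ is arbitrary. We always assume:
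\begin{itemize}
\item[{\bf (H0)}] (i) $U$ and $V$ are compact, $U$ contains a nonconstant Lipschitz path, and $V$ lies in no affine hyperplane of $\R^l$;

\noindent (ii) $g_0,\dots,g_m:\R^n\times U\times V\to\R^n$ are continuous, locally Lipschitz in $(x,u)$ uniformly in the last variable, and of at most linear growth in $x$.
\end{itemize}
The condition on $U$ holds for every set with more than one point that has the Whitney property used in \cite{MS}. A system is \emph{affine} if
$$
G(x,u,a)=G_0(x,u)+\sum_{j=1}^l a_jG_j(x,u)
$$
with locally Lipschitz $G_0,\dots,G_l$. No structure is required of $g_0$. For affine systems the condition on $V$ can be achieved by replacing $\R^l$ with the affine hull of $V$.

\section{Examples}\label{Sex}
The notions of solution used in this section are recalled in Definition \ref{ls}.

\begin{example}
Let $U=V=[0,1]$ and consider
$$
\dot x=v_2\,\dot u,\qquad x(0)=u(0)=0.
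$$
Moving $u$ from $0$ to $1$ with control value $1$, and back with control value $0$, increases $x$ by $1$. Doing this on $[t_0,t_0+1/k]$ shows that $\chi_{]t_0,T]}$ is an extended limit solution for $u\equiv0$, whatever $v_2$ is.

If $v_2$ is fixed and absolutely continuous, then $x(t)=v_2(t)u(t)-\int_0^tu\,\dot v_2$ for $u\in AC(T)$. So the only limit solution for $u\equiv0$ is $x\equiv0$. Suppose instead that $v_2$ is continuous and nowhere BV. Raising $u$ quickly to height $h$ at time $s$ and lowering it at time $s'$ adds about $h(v_2(s)-v_2(s'))$ to $x$. On any interval such terms can be summed to any prescribed value, however small $h$ is.

A scalar $v$ is free exactly when it is nowhere BV. Indeed, in a nontrivial relation $\lambda$ is nonzero at one of its continuity points, and near that point $v=-\lambda_0/\lambda$ a.e. The converse is clear.
\end{example}

\begin{example}
Let $\vartheta$ be continuous and nowhere BV, and put $v_2(t)=(\vartheta(t),t\vartheta(t))$. Every nontrivial linear combination of the two components with constant coefficients is nowhere BV. Nevertheless $v_2$ is not free, and the solutions of $\dot x=v_2\dot u$, with $u$ scalar, obey the constraint
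$$
\frac{d}{dt}(tx_1-x_2)=x_1 .
$$
In contrast, $(\vartheta,\vartheta^2)$ is free by Theorem \ref{Tan}, although it moves on a fixed parabola.

Almost every Brownian path $B$ in $\R^l$ is free as well. To see this, fix a path whose quadratic covariation along the dyadic partitions $(t_i)$ is $t\mapsto t\,\mathrm{Id}$. Take a relation, normalized so that it holds at every $t$. Then
$$
\lambda(t_i)\cdot\Delta_iB=-\Delta_i\lambda_0-\Delta_i\lambda\cdot B(t_{i+1}).
$$
Hence $\sum_i|\lambda(t_i)\cdot\Delta_iB|$ stays bounded, and the sum of the squares tends to $0$. The latter sum also tends to $\int_0^T|\lambda|^2$, so the relation vanishes a.e.
\end{example}

\begin{example}\label{Edrift}
The following variant of \cite[Example 1]{MS} shows that no condition on the controls allows one to freeze also $v_1$ for all affine systems. Let $U=V=[0,1]$, fix any $v_1,v_2$, and let $\varphi$ be a Lipschitz extension to $\R$ of $t\mapsto\int_0^tv_1$. Consider, with zero initial data,
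$$
\dot x_1=1,\qquad \dot x_2=v_1,\qquad \dot x_3=|x_2-\varphi(x_1)|+v_2\,x_3\,\dot u .
$$
If $v_1$ is kept fixed, then $x_3\equiv0$. Now alter $v_1$ on $[0,1/k]$ so that its integral changes, and keep $u=0$ up to time $T-1/k$. For large $k$ we have $0<x_3(T-1/k)\le T/k$. In the remaining time repeat the excursion of the first example, which multiplies $x_3$ by at least $e$, and stop after the first excursion that leaves $x_3\ge1$. These trajectories are equibounded. A subsequence converges to an extended limit solution with $u\equiv0$ and $x_3(T)\ge1$, which is therefore not a limit solution.
\end{example}

\section{Definitions and preliminary results}\label{Prel}
We begin with the notions of \cite{AR} and \cite{MS}, written for system \eqref{E}.

\begin{definition}[Limit solutions]\label{ls}
Let $(u,v_1,v_2)\in{\mathcal L}^1(T)\times L^1(T)^2$ with $u(0)=\bar u_0$.
\begin{enumerate}
\item An integrable map $x:[0,T]\to\R^n$ is an \emph{E-limit solution} if for every $\tau\in[0,T]$ there are $(u_k,v_{1,k},v_{2,k})\in AC(T)\times L^1(T)^2$, with $u_k(0)=\bar u_0$, such that the maps $x_k:=x[u_k,v_{1,k},v_{2,k}]$ are equibounded and
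$$
|(x_k,u_k)(\tau)-(x,u)(\tau)|+\|(x_k,u_k,v_{1,k},v_{2,k})-(x,u,v_1,v_2)\|_{L^1}\to0.
$$
It is an \emph{E-S limit solution} if one sequence serves for all $\tau$.
\item In either case, $v_2$ \emph{can be frozen} if the sequences in question can be chosen with $v_{2,k}=v_2$.
\item If they can be chosen with $(v_{1,k},v_{2,k})=(v_1,v_2)$, then $x$ is a \emph{limit solution}, respectively an \emph{S limit solution}.
\end{enumerate}
\end{definition}

We need only the following description of \emph{graph completion solutions} \cite[Def. 5.1 and Thm. 5.2]{MS}. Put $\sigma_k(t):=t+\Var_{[0,t]}(u_k)$. The graph completion solutions are the E-S limit solutions having a generating sequence such that
\begin{equation}\label{gc}
\sup_k\Var_{[0,T]}(u_k)<+\infty,\qquad \int_0^{\sigma_k(T)}|v_{2,k}\circ\sigma_k^{-1}-\psi|\,ds\to0
\end{equation}
for some measurable $V$-valued map $\psi$.

\begin{definition}\label{rep}
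Let $v,w\in L^1(T)$. We say that $v$ \emph{reproduces} $w$ in a class of systems if for every $u\in AC(T)$ there are $u_k\in AC(T)$, with $u_k(0)=u(0)$ and $u_k\to u$ uniformly, such that
$$
x[u_k,v_1,v]\to x[u,v_1,w]\quad\text{uniformly on }[0,T]
$$
for every system in the class, every $\bar x_0$ and every $v_1\in L^1(T)$.
\end{definition}

To treat affine and analytic systems together, we fix for the rest of this section a real Banach space $\B$, a continuous map $\kappa:V\to\B$ and a control $v\in L^1(T)$. We set $\beta:=\kappa\circ v$. A \emph{system of size $K$} is an equation
\begin{equation}\label{SK}
\dot x=f(t,x,u)+\G(x,u)[\beta(t)]\,\dot u ,
\end{equation}
where $f$ is measurable in $t$, $\G(x,u)$ is a bounded linear map from $\B$ to the $n\times m$ matrices, and both $f(t,\cdot)$ and $\G$ are bounded by $K$ and $K$-Lipschitz on $\R^n\times U$.

A \emph{path} is a $1$-Lipschitz map $\gamma:[0,\ell]\to U$ with $\ell>0$, and $\gamma^-$ is the reversed path. For $b\in\B$ and $p\in\R^n$ we put $\Phi(b,\gamma)p:=y(\ell)$, where
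\begin{equation}\label{y}
y'=\G(y,\gamma)[b]\,\gamma',\qquad y(0)=p.
\end{equation}
By Gronwall's lemma, $\Phi(b,\gamma)$ is Lipschitz with constant $e^{K|b|\ell}$.

\begin{lemma}\label{L2}
Let $\gamma:[0,h]\to U$ be a path with $h\le1$, let $\Delta:=\gamma(h)-\gamma(0)$, and let $|b|,|b'|\le R$. Then, with constants depending only on $K$ and $R$,
\begin{align}
\Phi(b,\gamma)p&=p+\G(p,\gamma(0))[b]\,\Delta+O(h^2),\label{one}\\
\Phi(b',\gamma^-)\Phi(b,\gamma)p&=p+\G(p,\gamma(0))[b-b']\,\Delta+O(h^2|b-b'|).\label{two}
\end{align}
\end{lemma}

\begin{proof}
The pair $(y,\gamma)$ stays within $O(h)$ of $(p,\gamma(0))$, which gives \eqref{one}. Let $\tilde y$ solve $\tilde y'=\G(\tilde y,\gamma)[b']\gamma'$ with $\tilde y(h)=y(h)$. The left side of \eqref{two} is $\tilde y(0)$, and
$$
(\tilde y-y)'=-\G(y,\gamma)[b-b']\gamma'+O(|\tilde y-y|).
$$
Gronwall's lemma, applied backwards from $h$, gives $|\tilde y-y|=O(h|b-b'|)$. Integrating the last identity over $[0,h]$ now yields \eqref{two}.
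\end{proof}

The factor $|b-b'|$ in the remainder of \eqref{two} will allow us to compose arbitrarily many excursions without any bound on the variation of the input.

\begin{definition}[Available vectors]\label{av}
Given $K$, an \emph{$\varepsilon$-realization} of $(b,\gamma)$ is an absolutely continuous input $\tilde u:[r,r']\to\gamma([0,\ell])$, going from $\gamma(0)$ to $\gamma(\ell)$, with the following property. For every system of size $K$ and every $p$, the solution of \eqref{SK} with input $\tilde u$ and $x(r)=p$, and the solution $y$ of \eqref{y}, satisfy
$$
|x(r')-y(\ell)|\le\varepsilon,\qquad \operatorname{dist}\big(x(\tau),y([0,\ell])\big)\le\varepsilon\quad\text{for all }\tau\in[r,r'].
$$
For $t\in\,]0,T]$, we let $A(t)$ be the set of $b\in\B$ such that, for every path $\gamma$, all $K,\varepsilon>0$ and all $s\in[0,t[$, the pair $(b,\gamma)$ has an $\varepsilon$-realization with $[r,r']\subset\,]s,t[$.
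\end{definition}

Realizations can be concatenated. Let $s<s_0\le\dots\le s_J$ and $b_j\in A(s_j)$, and let each path $\gamma_j$ start where $\gamma_{j-1}$ ends. Choose successively an $\varepsilon_j$-realization of $(b_j,\gamma_j)$ inside $]s,s_j[$ and after the previous one. This is possible because the previous one ends strictly before $s_{j-1}$. Keep the input constant during the pauses, where only $f$ acts. Let $q_j$ be the state at the end of the $j$-th realization and $q_{-1}$ the initial state. Then
\begin{equation}\label{conc}
q_j=\Phi(b_j,\gamma_j)q_{j-1}+O(e_j),\qquad e_j:=\varepsilon_j+\text{length of the preceding pause}.
\end{equation}
In between, the state stays within $O(e_j)$ of the arc \eqref{y} of $(b_j,\gamma_j)$ issuing from $q_{j-1}$. The constants depend only on $K$ and on bounds for $|b_j|$ and for the parameter lengths of the $\gamma_j$.

\begin{lemma}\label{Lalt}
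Let $t\in\,]0,T]$, $b\in\B$ and $R>0$. Suppose that for all $\eta>0$ and $s<t$ there are $N\ge0$, times $s<s_0\le\dots\le s_{2N}\le t$ and vectors $b_j\in A(s_j)$ with $|b_j|\le R$ such that $c_j:=b_{2j}-b_{2j+1}$ satisfy
$$
\sum_{j=0}^{N-1}|c_j|\le R,\qquad \Big|b-b_{2N}-\sum_{j=0}^{N-1}c_j\Big|\le\eta .
$$
Then $b\in A(t)$.
\end{lemma}

\begin{proof}
Note that $|b|\le2R$. Fix $K$ and a path $\gamma$ on $[0,\ell]$. Cut $\gamma$ into pieces $\gamma^0,\dots,\gamma^{\nu-1}$ of small parameter length $h=\ell/\nu$, with initial points $u^i$ and increments $\Delta_i$. All constants below depend only on $K,R,\ell$.

We build the input in $\nu$ consecutive blocks inside $]t-h^2,t[$. For block $i$, apply the hypothesis with $\eta=h$ and with $s$ equal to the end of the previous block ($s=t-h^2$ if $i=0$). Concatenate realizations of
$$
(b_0,\gamma^i),\ (b_1,(\gamma^i)^-),\ \dots,\ (b_{2N-1},(\gamma^i)^-),\ (b_{2N},\gamma^i),
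$$
each with tolerance $h^2/(2N+1)$. Counting the pause before the block, we have $\sum_je_j\le2h^2$.

Let $q_{-1}=p_i$ be the state at the end of the previous block, with $p_0=p$. By \eqref{conc} and \eqref{two},
$$
q_{2j+1}=q_{2j-1}+\G(q_{2j-1},u^i)[c_j]\,\Delta_i+O\big(h^2|c_j|+e_{2j}+e_{2j+1}\big).
$$
Summing over $j$ shows first that the state stays within $O(h)$ of $p_i$ throughout the block. Hence $q_{2j-1}$ may be replaced by $p_i$ in $\G$, at the cost of $O(h^2|c_j|)$. Summing again and using \eqref{one} twice, we get
$$
p_{i+1}=q_{2N}=p_i+\G(p_i,u^i)\Big[b_{2N}+\sum_jc_j\Big]\Delta_i+O(h^2)=\Phi(b,\gamma^i)p_i+O(h^2).
$$
As $\Phi(b,\gamma^i)$ has Lipschitz constant $e^{K|b|h}$, it follows that $|p_i-y(ih)|=O(h)$ for $i\le\nu$. The input is thus an $O(h)$-realization of $(b,\gamma)$ inside $]t-h^2,t[$, and $h$ is arbitrarily small.
\end{proof}

\begin{proposition}\label{PA}
The sets $A(t)$ have the following properties.
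\begin{itemize}
\item[(a)] $\beta(t)\in A(t)$ for a.e. $t$.
\item[(b)] If $t_k\le t$, $t_k\to t$, $b_k\in A(t_k)$ and $b_k\to b$, then $b\in A(t)$.
\item[(c)] For every $t\in\,]0,T]$, $A(t)$ is a closed affine subspace of $\B$ that meets $\kappa(V)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $t$ be a Lebesgue point of $\beta$. Run through $\gamma$ on $[t-2r,t-r]$ by a linear change of parameter. By Gronwall's lemma, the state differs from the reparametrized solution of \eqref{y}, with $b=\beta(t)$, by at most
$$
K\Big(r+\frac{\ell}{r}\int_{t-2r}^t|\beta(\tau)-\beta(t)|\,d\tau\Big)e^{K|\beta(t)|\ell}.
$$
This tends to $0$ with $r$.

(b) This is Lemma \ref{Lalt} with $N=0$.

(c) By (a), (b) and the compactness of $\kappa(V)$, the set $A(t)$ is closed and meets $\kappa(V)$. By Lemma \ref{Lalt} with $N=1$, it contains $b-b'+b''$ whenever it contains $b,b',b''$.

Next let $b\pm c\in A(t)$. We show that $b\in A(t)$. Let $\rho_\nu$ take the values $\pm1$ alternately on $2\nu$ equal subintervals of $[0,\ell]$, and let $y_\nu$ solve \eqref{y} with $b+\rho_\nu c$ in place of $b$. The maps $\Theta_\nu(s):=\int_0^s\rho_\nu\gamma'$ tend to $0$ uniformly, and
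$$
(y_\nu-y)'=\big(\G(y_\nu,\gamma)-\G(y,\gamma)\big)[b+\rho_\nu c]\,\gamma'+\G(y,\gamma)[c]\,\Theta_\nu'.
$$
Integrating the last term by parts and applying Gronwall's lemma gives $\|y_\nu-y\|_\infty=O(\|\Theta_\nu\|_\infty)$, uniformly in $p$ and in the system of size $K$. For fixed $\nu$, by \eqref{conc} the arc $y_\nu$ can be followed with any accuracy inside any left neighborhood of $t$. So $b\in A(t)$.

It follows that, for $b_0\in A(t)$, the set $A(t)-b_0$ is a closed additive subgroup stable under halving. It is therefore a linear subspace.
\end{proof}

We write $D(t):=A(t)-A(t)$ for the direction space of $A(t)$. The next lemma shows how infinite variation produces directions.

\begin{lemma}\label{Lnew}
Let $\pi$ map $]t_0,t]$ into a finite dimensional Euclidean space. Assume that $\pi(s)\to\pi(t)$ as $s\uparrow t$, and that $\pi$ has infinite variation on $]s,t[$ for every $s<t$. Then there is a unit vector $e$ such that
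$$
\Psi'(\pi(t))\,e\in D(t)
$$
for every $\B$-valued map $\Psi$, of class $C^1$ near $\pi(t)$, which satisfies $\Psi(\pi(s))\in A(s)$ for all $s\le t$ close to $t$.
\end{lemma}

\begin{proof}
For a subset $C$ of the unit sphere and $s<t$, let $S(C,s)$ be the supremum of $\sum_j|\delta_j|$ over all finite families
$$
\delta_j=\pi(s_{2j})-\pi(s_{2j+1})\ne0,\qquad s<s_0\le s_1\le\dots\le s_{2N-1}<t,\qquad \delta_j/|\delta_j|\in C .
$$
This quantity is subadditive in $C$, nonincreasing in $s$, and infinite when $C$ is the whole sphere. By compactness, there is a unit vector $e$ with $S(C,s)=+\infty$ for all neighborhoods $C$ of $e$ and all $s<t$.

Fix $\Psi$ and $\eta\in\,]0,1[$. For $s$ close to $t$, the set $\pi(]s,t])$ lies in a ball of diameter at most $\eta$ on which $|\Psi'-\Psi'(\pi(t))|\le\eta$. Truncating a suitable family, we obtain increments with
$$
\big|\delta_j/|\delta_j|-e\big|\le\eta,\qquad 1\le\sum_j|\delta_j|\le1+\eta .
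$$
Put $s_{2N}:=t$ and $b_j:=\Psi(\pi(s_j))$. Then $b_{2j}-b_{2j+1}=|\delta_j|\big(\Psi'(\pi(t))e+O(\eta)\big)$. Lemma \ref{Lalt} gives $\Psi(\pi(t))+\Psi'(\pi(t))e\in A(t)$.
\end{proof}

\begin{proposition}\label{Ptrack}
Let $w\in L^1(T)$, and suppose that $\omega:=\kappa\circ w$ satisfies $\omega(t)\in A(t)$ a.e. For all $u\in AC(T)$ and $K,\varepsilon>0$ there is $\tilde u\in AC(T)$, with $\tilde u(0)=u(0)$, such that
$$
\|(\tilde x,\tilde u)-(x,u)\|_\infty\le\varepsilon
$$
for every system of size $K$ and every common initial state. Here $\tilde x$ solves \eqref{SK} with input $\tilde u$, and $x$ solves \eqref{SK} with input $u$ and with $\omega$ in place of $\beta$.
\end{proposition}

\begin{proof}
Divide $[0,T]$ into $\nu$ equal intervals $I_j=[t_{j-1},t_j]$ and set $\ell_j:=|I_j|+\Var_{I_j}(u)$. Then $\max_j\ell_j\to0$ as $\nu\to+\infty$, while $\sum_j\ell_j$ is constant. Choose $\tau_j$ in the interior of $I_j$, with $\omega(\tau_j)\in A(\tau_j)$, such that
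$$
r_j:=\int_{I_j}|\omega(t)-\omega(\tau_j)|\,|\dot u(t)|\,dt\le\int_{I_j}|\dot u(t)|\,\frac1{|I_j|}\int_{I_j}|\omega(t)-\omega(\tau)|\,d\tau\,dt .
$$
By Lebesgue's differentiation theorem and dominated convergence, $\sum_jr_j\to0$.

Reparametrize $u|_{I_j}$ as a path $\gamma_j$ on $[0,\ell_j]$. On $I_j$, let $\tilde u$ consist of an $\ell_j^2$-realization of $(\omega(\tau_j),\gamma_j)$ of duration at most $\ell_j^2$, preceded and followed by constant inputs. Then $\tilde u(t_j)=u(t_j)$, and both $(x,u)$ and $(\tilde x,\tilde u)$ have oscillation $O(\ell_j)$ on $I_j$. Define
$$
F_j(p):=p+\int_{I_j}f(t,p,u(t_{j-1}))\,dt+\G(p,u(t_{j-1}))[\omega(\tau_j)]\big(u(t_j)-u(t_{j-1})\big).
$$
This map has Lipschitz constant $1+O(\ell_j)$. Using \eqref{one} for the second identity, we have
$$
x(t_j)=F_j(x(t_{j-1}))+O(\ell_j^2+r_j),\qquad \tilde x(t_j)=F_j(\tilde x(t_{j-1}))+O(\ell_j^2).
$$
Hence $\|(\tilde x,\tilde u)-(x,u)\|_\infty=O(\max_j\ell_j+\sum_jr_j)$. The constant depends only on $K$, $\max_V|\kappa|$ and $T+\Var_{[0,T]}(u)$, so it suffices to take $\nu$ large.
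\end{proof}

\section{Freezing the ordinary control}\label{Saff}
We now answer the question of the Introduction for affine systems. In statements (iii) and (iv) below, the initial data and the pair $(u,v_1)$ are arbitrary.

\begin{theorem}\label{Taff}
Assume {\rm (H0)} and let $v_2\in L^1(T)$. The following are equivalent.
\begin{itemize}
\item[(i)] $v_2$ is free.
\item[(ii)] $v_2$ reproduces every $w\in L^1(T)$ in the class of affine systems.
\item[(iii)] For every affine system, $v_2$ can be frozen in every E-limit solution and in every E-S limit solution associated to $(u,v_1,v_2)$.
\item[(iv)] For every affine system, every graph completion solution associated to $(u,v_1,v_2)$ is an S limit solution.
\end{itemize}
If $v_2$ is not free, some affine system with $g_0=0$ has a graph completion solution, associated to $v_2$, that is not a limit solution.
\end{theorem}

For an arbitrary control, the relations are the only obstruction on a dense open set of times.

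\begin{theorem}\label{Tcomp}
Assume {\rm (H0)}, let $v\in L^1(T)$, and consider the class of affine systems.
\begin{itemize}
\item[(a)] If $v$ reproduces $w$, then every relation of $v$ is a relation of $w$.
\item[(b)] There is a dense open set $\mathcal O\subset[0,T]$, depending only on $v$, such that the converse of {\rm (a)} holds for all $w\in L^1(T)$ with $w=v$ a.e. outside $\mathcal O$.
\item[(c)] If $l=1$, the converse of {\rm (a)} holds for all $w\in L^1(T)$.
\end{itemize}
\end{theorem}

To prove the theorems we apply Section \ref{Prel} with $\B=\R^{1+l}$ and $\kappa(a)=(1,a)$. Set
$$
H(t):=\{a\in\R^l:\ (1,a)\in A(t)\},\qquad d(t):=\dim H(t).
$$
By Proposition \ref{PA}, $H(t)$ is an affine subspace meeting $V$, and $v(t)\in H(t)$ a.e. Moreover,
\begin{equation}\label{crit}
w(t)\in H(t)\ \text{ a.e.}\quad\Longrightarrow\quad v\text{ reproduces }w\text{ in the class of affine systems}.
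\end{equation}
Indeed, let $u_k$ be given by Proposition \ref{Ptrack} with $K=k$ and $\varepsilon=1/k$. Given an affine system, $\bar x_0$ and $v_1$, multiply the vector fields by a compactly supported Lipschitz function of $x$ equal to $1$ within distance $1$ of the trajectory $x[u,v_1,w]$. The new system has size $k$ for all large $k$. Its solutions with input $u_k$ then stay in the region where nothing was changed, which proves \eqref{crit}.

\begin{lemma}\label{LH}
Let $t\in\,]0,T]$.
\begin{itemize}
\item[(a)] We have $d\le d(t)$ on a left neighborhood of $t$.
\item[(b)] If $d=d(t)$ on a left neighborhood of $t$, then there are $t_1<t$ and relations $\Lambda^1,\dots,\Lambda^l$ of $v$ such that, for every $s\in\,]t_1,t[$,
$$
H(s)=\{a:\ \Lambda^i(s)\cdot(1,a)=0\ \text{ for }i=1,\dots,l\}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $s_k\uparrow t$, with $d(s_k)=d'$ for all $k$. Choose a point of $H(s_k)\cap V$ and an orthonormal basis of the direction space of $H(s_k)$. Along a subsequence these data converge. By Proposition \ref{PA}(b), their limit defines a $d'$-dimensional affine subspace of $H(t)$. This proves (a).

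Under the hypothesis of (b), every such limit equals $H(t)$. Let $Y$ be the orthogonal complement of the direction space of $H(t)$. For $s\le t$ close to $t$ we can then write
$$
H(s)=\{a+\pi(s)(a):\ a\in H(t)\},
$$
where $\pi(s):H(t)\to Y$ is affine and $\pi(s)\to0=\pi(t)$ as $s\uparrow t$.

Suppose that $\pi$ has infinite variation on every $]s,t[$. Apply Lemma \ref{Lnew} to the maps $\Psi_a(\pi):=(1,a+\pi(a))$, for $a\in H(t)$. We obtain a nonzero affine map $e:H(t)\to Y$ such that $(0,e(a))\in D(t)$ for every $a\in H(t)$. Then $a+e(a)\in H(t)$, and $e(a)\in Y$ forces $e(a)=0$ for every $a$. This is a contradiction.

So $\pi$ has bounded variation on some $]t_1,t[$. Let $\Pi$ be the orthogonal projection onto $H(t)$. Then $a\in H(s)$ if and only if
$$
a-\Pi a-\pi(s)(\Pi a)=0 .
$$
The $l$ components of the left side are affine in $a$, with coefficients of bounded variation in $s$. Extended by zero outside $]t_1,t[$, they are relations of $v$, because $v(s)\in H(s)$ a.e.
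\end{proof}

For the necessary conditions we use the affine system
\begin{equation}\label{model}
\dot x=v\otimes\dot u,\qquad x\in\R^{l\times m},\qquad x(0)=0 .
\end{equation}
Let $z$ be the matrix obtained by placing the row $u$ above $x$. Then $\dot z=(1,v)\otimes\dot u$, so $\Lambda^\top\dot z=0$ a.e. for every relation $\Lambda$ of $v$. Integration by parts gives
\begin{equation}\label{parts}
\Lambda(t)^\top z(t)-\Lambda(s)^\top z(s)=\int_s^t d\Lambda^\top z\qquad\text{for all }s<t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{Taff}]
(i)$\Rightarrow$(ii). Take $v=v_2$ and let $t$ minimize $d$ on $]0,T]$. By Lemma \ref{LH}(a), part (b) of that lemma applies at $t$. The resulting relations vanish a.e., so $d(t)=l$. Hence $H\equiv\R^l$, and (ii) follows from \eqref{crit}.

(ii)$\Rightarrow$(iii). Let $(u_k,v_{1,k},v_{2,k})$ be a generating sequence, with trajectories $x_k$. By (ii) with $w=v_{2,k}$, there is $\tilde u_k\in AC(T)$ such that $\tilde u_k(0)=\bar u_0$ and
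$$
\big\|\big(x[\tilde u_k,v_{1,k},v_2],\tilde u_k\big)-(x_k,u_k)\big\|_\infty\le1/k .
$$
The sequence $(\tilde u_k,v_{1,k},v_2)$ generates the same solution, for the same times $\tau$.

(ii)$\Rightarrow$(iv). Take a generating sequence satisfying \eqref{gc}. As in \cite[proof of Thm. 4.3]{MS}, the bound on the variation and Gronwall's lemma give
$$
\big\|x[u_k,v_{1,k},v_{2,k}]-x[u_k,v_1,v_{2,k}]\big\|_\infty\le C\int_0^T\varpi(|v_{1,k}-v_1|)\,dt\to0,
$$
where $\varpi$ is a modulus of continuity of $g_0$ on a compact set. So we may take $v_{1,k}=v_1$, and we then proceed as in the previous step.

It remains to prove the last assertion of the theorem. It implies both (iii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i), since $v_1$ plays no role when $g_0=0$. Let $\Lambda$ be a relation of $v_2$ that does not vanish a.e. It has a continuity point $t_0\in\,]0,T[$ with $\Lambda(t_0)\ne0$. By (H0) there are $a\in V$ with $\Lambda(t_0)\cdot(1,a)\ne0$ and a path in $U$ joining two distinct points $\bar u_0,\bar u_1$.

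Let $u_k$ run through this path on $[t_0,t_0+1/k]$ and be constant before and after. Let $v_{2,k}$ equal $a$ on this interval and $v_2$ elsewhere. Condition \eqref{gc} holds, so we obtain a graph completion solution of \eqref{model}. Its matrix $z$ is constant on $[0,t_0]$ and on $]t_0,T]$, with jump $(1,a)\otimes(\bar u_1-\bar u_0)$.

Suppose that this were a limit solution. Then $z$ would be the a.e. limit of equibounded maps satisfying \eqref{parts}. So, for all $s<t$ outside a null set,
$$
|\Lambda(t)^\top z(t)-\Lambda(s)^\top z(s)|\le C\,\Var_{[s,t]}(\Lambda).
$$
The right side tends to $0$ as $s\uparrow t_0$ and $t\downarrow t_0$. We get $\big(\Lambda(t_0)\cdot(1,a)\big)(\bar u_1-\bar u_0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tcomp}]
(a) Choose $u\in AC(T)$ with $\dot u\ne0$ a.e., and let $\Lambda$ be a relation of $v$. Identity \eqref{parts} passes to uniform limits, so it holds for the solution of \eqref{model} with input $u$ and control $w$. Hence $\big(\Lambda\cdot(1,w)\big)\dot u=0$ a.e.

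(b) Let $\mathcal O$ be the union of all the intervals $]t_1,t[$ provided by Lemma \ref{LH}(b). In any open interval, that statement applies at a point where $d$ is minimal. So $\mathcal O$ is dense. Suppose that $w$ satisfies all relations of $v$. Since countably many of these intervals cover $\mathcal O$, we have $w(t)\in H(t)$ a.e. on $\mathcal O$. Outside $\mathcal O$ we have $w(t)=v(t)\in H(t)$ a.e., so \eqref{crit} applies.

(c) Let $l=1$. If $d(t)=0$, then by Lemma \ref{LH} the point $t$ is the right endpoint of an interval contained in $\mathcal O$. Only countably many such points lie outside $\mathcal O$. Thus $H(t)=\R$ for a.e. $t\notin\mathcal O$, and no restriction on $w$ is needed there.
\end{proof}

\begin{remark}
Let $v_2$ be free and the system affine. If $g_0$ does not depend on $v_1$, then E-limit solutions coincide with limit solutions, and E-S limit solutions with S limit solutions. By Example \ref{Edrift}, the assumption on $g_0$ cannot be dropped. Statement (iv) needs no such assumption, so it also covers systems with a single control $v=v_1=v_2$.
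\end{remark}

\begin{remark}
Unbounded variation is essential in (ii). Suppose that $v$ is continuous and that $u_k\to u$ uniformly with equibounded variation. Then $\int_0^tv\otimes du_k\to\int_0^tv\otimes du$ for every $t$. So, in \eqref{model}, such inputs can approximate the trajectory of $(u,w)$ only if $w=v$ a.e. on the set where $\dot u\ne0$.
\end{remark}

\section{An extension to analytic systems}\label{San}
In this section $l=1$ and $V$ is a nondegenerate compact interval. We call a system \emph{analytic} if, for every ball $B\subset\R^n$, there is a complex neighborhood $\Omega$ of $V$ such that $G$ has a bounded extension to $B\times U\times\Omega$ that is holomorphic in the last variable and Lipschitz in $(x,u)$ uniformly on $\Omega$. The fields $G(\cdot,\cdot,a)$, $a\in V$, may now span an infinite dimensional space. The degree of a polynomial will take the place of the dimension $d(t)$.

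\begin{theorem}\label{Tan}
Assume {\rm (H0)}, let $V\subset\R$ be a nondegenerate compact interval, and let $v_2\in L^1(T)$. Each of the statements {\rm (ii), (iii), (iv)} of Theorem \ref{Taff}, with analytic systems in place of affine ones, holds if and only if $v_2$ is transcendental over BV. A continuous $v_2$ is transcendental over BV if and only if it is nowhere BV.
\end{theorem}

\begin{proof}
Write $v=v_2$.

\smallskip
\noindent{\sc Step 1: necessity.} Suppose that $(v,\dots,v^d)$ is not free. The curve $\{(a,\dots,a^d):a\in V\}$ lies in no affine hyperplane of $\R^d$. So the last part of the proof of Theorem \ref{Taff} applies to the analytic system $\dot x=(v,\dots,v^d)\otimes\dot u$, and shows that (iii) and (iv) fail. The proofs that (ii) implies (iii) and (iv) do not use the affine structure, so (ii) fails too. For the same reason, in the converse direction it suffices to prove (ii).

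\smallskip
\noindent{\sc Step 2: admissible polynomials.} Let $\mathcal C$ be the positively oriented boundary of the complex $\rho$-neighborhood of $V$, for some $\rho>0$. We apply Section \ref{Prel} with $\B=C(\mathcal C,\mathbb C)$, viewed as a real Banach space, and with
$$
\kappa(a)(\zeta):=\frac1{\zeta-a},\qquad \mu(b):=\operatorname{Re}\frac1{2\pi i}\oint_{\mathcal C}b(\zeta)\,d\zeta .
$$
Note that $\mu(\kappa(a))=1$. Let $W(t)$ be the real linear span of the nonempty affine space $A(t)\cap\{\mu=1\}$. It is the sum of $D(t)\cap\ker\mu$ and a line, so it is closed. Moreover $W(t)\cap\{\mu=1\}\subset A(t)$.

Let $P$ be a monic polynomial of degree $d\ge1$ with all its roots in $V$. We call $P$ \emph{admissible at $t$} if $R/P\in W(t)$ for every real polynomial $R$ of degree less than $d$. This is equivalent to each of the following conditions:
\begin{itemize}
\item[(A1)] $(\zeta-a)^{-j}\in W(t)$ whenever $j\ge1$ and $(\zeta-a)^j$ divides $P$;
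\item[(A2)] $R/P\in A(t)$ for every real monic $R$ of degree $d-1$.
\end{itemize}
For (A1), use partial fractions. For (A2), note that these $R$ span the polynomials of degree less than $d$ and satisfy $\mu(R/P)=1$.

By (A1), admissibility at $t$ passes to nonconstant monic divisors and to least common multiples. By (A2) and Proposition \ref{PA}(b), a limit of polynomials of fixed degree, admissible at times $s_k\uparrow t$, is admissible at $t$. By Proposition \ref{PA}(a),(c), some polynomial of degree one is admissible at every $t$, and $\zeta-v(t)$ is admissible at a.e. $t$. Let $\delta(t)\le+\infty$ be the supremum of the degrees admissible at $t$.

\smallskip
\noindent{\sc Step 3: if $v$ is transcendental, then $\delta\equiv+\infty$.} Suppose not, and let $t$ be a point where $\delta$ takes its finite minimum $d$. The monic polynomials of a given degree with roots in $V$ form a compact set. If $\delta(s_k)>d$ along some sequence $s_k\uparrow t$, then passing to divisors and to a limit would give a polynomial of degree $d+1$ admissible at $t$. Hence $\delta=d$ on some $]t_0,t]$.

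Taking least common multiples, we see that for $s\in\,]t_0,t]$ there is a unique admissible polynomial $P_s$ of degree $d$, and that every polynomial admissible at $s$ divides it. By uniqueness and compactness, $P_s\to P:=P_t$ as $s\uparrow t$. Furthermore,
$$
P_s(v(s))=0\quad\text{for a.e. }s\in\,]t_0,t].
$$
Since $v$ is transcendental and $P_s$ is monic, the coefficient vector $\pi(s)$ of $P_s$ has infinite variation on every $]s,t[$.

Apply Lemma \ref{Lnew} to the maps $\Psi_R(\tilde P):=R/\tilde P$, where $R$ is real and monic of degree $d-1$, and $\tilde P$ ranges over the real monic polynomials of degree $d$ near $P$. We obtain a real polynomial $Q\ne0$ of degree less than $d$, independent of $R$, such that $RQ/P^2\in D(t)$. This function is $O(|\zeta|^{-2})$ at infinity, so it lies in $\ker\mu$. By linearity,
\begin{equation}\label{RQ}
RQ/P^2\in W(t)\quad\text{for every real $R$ of degree less than $d$}.
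\end{equation}

As $\deg Q<d$, there is a root $a$ of $P$ whose multiplicity exceeds the order $j\ge0$ of $Q$ at $a$. Write $Q=(\zeta-a)^jQ_1$, so that $Q_1(a)\ne0$, and take $R=P/(\zeta-a)^{j+1}$ in \eqref{RQ}. This gives
$$
\frac{Q_1}{(\zeta-a)P}\in W(t).
$$
The polynomial $Q_1$ and the polynomials $(\zeta-a)R$ with $\deg R<d$ span all real polynomials of degree at most $d$. So $(\zeta-a)P$ is admissible at $t$, which contradicts $\delta(t)=d$.

\smallskip
\noindent{\sc Step 4: proof of (ii).} Let $\phi$ be a continuous linear functional on $\B$ vanishing on $W(t)$. The function $\theta(a):=\phi(\kappa(a))$ is real analytic near $V$, and $\theta^{(j)}(a)=j!\,\phi\big((\zeta-a)^{-j-1}\big)$. By (A1) and Step 3, $\theta$ has infinitely many zeros in $V$, counted with multiplicity. So $\theta\equiv0$ on $V$. The Hahn--Banach theorem gives $\kappa(V)\subset W(t)$, and hence $\kappa(V)\subset A(t)$ for every $t\in\,]0,T]$.

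This holds for every $\rho$. Given $u$ and $w$, let $u_k$ be the input of Proposition \ref{Ptrack} for $\rho=1/k$, $K=k$ and $\varepsilon=1/k$. Take an analytic system and cut it off as in the proof of \eqref{crit}. For large $k$ the formula
$$
\G(x,u)[b]:=\operatorname{Re}\frac1{2\pi i}\oint_{\mathcal C}G(x,u,\zeta)\,b(\zeta)\,d\zeta
$$
defines, together with the drift, a system of size $k$. By Cauchy's formula, $\G(x,u)[\kappa(a)]=G(x,u,a)$. Therefore $x[u_k,v_1,v]\to x[u,v_1,w]$ uniformly.

\smallskip
\noindent{\sc Step 5: continuous controls.} A transcendental $v$ is free, hence nowhere BV. Conversely, let $v$ be continuous and not transcendental. Choose $p(t,a)=\sum_{j=0}^d\lambda_j(t)a^j$ with $d$ minimal, such that its coefficients have bounded variation, do not all vanish a.e., and satisfy $p(t,v(t))=0$ a.e. Then $d\ge1$ and $\lambda_d$ does not vanish a.e. Taking the coefficients right continuous, we have $p(t,v(t))=0$ for all $t<T$.

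By minimality, $\partial_ap(t,v(t))\ne0$ on a set of positive measure. Pick in this set a point $t_0\in\,]0,T[$ at which all $\lambda_j$ are continuous. Then $|\partial_ap|\ge c>0$ near $(t_0,v(t_0))$. For $s,t$ near $t_0$ we get
\begin{align*}
c\,|v(t)-v(s)|&\le|p(s,v(t))-p(s,v(s))|\\
&=|p(s,v(t))-p(t,v(t))|\le C\sum_j|\lambda_j(t)-\lambda_j(s)|.
\end{align*}
So $v$ has bounded variation near $t_0$.
\end{proof}

\begin{remark}
Analytic dependence on the control cannot be weakened to $C^\infty$ dependence. On a short interval $I$, a continuous $v_2$ avoids a neighborhood of some $a\in V$. Let $\varphi$ be smooth, supported in that neighborhood, with $\varphi(a)=1$. Every limit solution of $\dot x=\varphi(v_2)\dot u$ is then constant a.e. on $I$, whereas graph completion solutions can take different constant values on two subintervals of $I$.
\end{remark}

\begin{remark}
Two questions are not settled here for $l\ge2$: whether the restriction to $\mathcal O$ in Theorem \ref{Tcomp}(b) is needed, and what the exact condition is for analytic systems.
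\end{remark}

\end{document}
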